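# A Short Proof of the Margin Bound for Multi-Class Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the generalization bound of Cortes, Mohri and Rostamizadeh for multi-class classification with convex combinations of $p$ kernels whose multi-class kernel margin is bounded below. The margin constraint is used only to bound a trace, which can be read off a polygon in the plane. The proof needs no linear programming duality, no Khintchine–Kahane inequality and no estimate of multinomial coefficients. The only result of learning theory it cites is the standard Rademacher bound for bounded losses. We obtain a stronger inequality, which implies the published one, with its constants, for every $p\ge 2$. For $p=1$ the published statement is false as written, and our inequality corrects it.

## 1. Introduction

A multiple kernel algorithm uses one sample to choose both a combination of $p$ base kernels and a predictor (Lanckriet et al., 2004). For convex combinations, Cortes et al. (2010) showed that choosing the kernel costs only a factor of order $\sqrt{\log p}$ in the Rademacher complexity. Cortes et al. (2013) extended this guarantee to $c$ classes and to combinations with a large *multi-class kernel margin*. That extension, Theorem 2 of their paper, is the main theoretical support for their $\mathrm{M^3K}$ algorithm.

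Their proof attaches a linear program to each vector of Rademacher signs, takes its dual, and solves the dual by a case analysis. This produces a family of mixed kernels whose size can be of order $p^2$. Each mixed kernel is controlled by a vector Khintchine–Kahane inequality, proved combinatorially in (Cortes et al., 2010), and the order of the moment is then optimized. A separate multi-class margin bound completes the argument.

We know of no other proof of the whole theorem, but there are other treatments of its parts. For unconstrained convex combinations, Kloft & Blanchard (2011) invoke the Khintchine–Kahane inequality, and Kakade et al. (2012) use the strong convexity of group norms. Maurer & Pontil (2012) and Maurer et al. (2014) integrate concentration inequalities, and handle polyhedral constraints through their extreme points. Their constants do not yield the theorem for all $p$. On the multi-class side, Kuznetsov et al. (2014) and Maximov & Reshetova (2015) reduced the dependence on $c$ from quadratic to linear. This also follows from the vector contraction inequality of Maurer (2016), whose constant comes from the sharp Khintchine inequality.

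Our proof uses none of these results. Its main point is to separate the margin constraint from the random signs. Once each base kernel matrix is divided by its trace, as in the analysis of trace constraints by Lanckriet et al. (2004), the signs interact only with the $p$ base kernels. The constraint then enters only through the trace of the combined kernel. The two probabilistic estimates that remain are proved in a few lines each, by shortening known arguments that we credit where they appear.

## 2. Preliminaries

We keep the notation of (Cortes et al., 2013). Let $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$, and let $S=((x_1,y_1),\dots,(x_m,y_m))$ be an i.i.d. sample from a distribution $D$ on $\mathcal X\times\mathcal Y$. A hypothesis is a tuple $h=(h_1,\dots,h_c)$ of real functions on $\mathcal X$. Its margin, generalization error and empirical margin loss at level $\rho>0$ are

$$\rho_h(x,y)=h_y(x)-\max_{y'\ne y}h_{y'}(x),\qquad R(h)=\Pr_{(x,y)\sim D}[\rho_h(x,y)\le0],\qquad \widehat R_\rho(h)=\frac1m\sum_{i=1}^m1_{\rho_h(x_i,y_i)\le\rho}.$$

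We are given positive semi-definite (PSD) kernels $K_1,\dots,K_p$. For $\boldsymbol\mu$ in the simplex $\Delta_1=\{\boldsymbol\mu\ge0:\sum_k\mu_k=1\}$, let $K_{\boldsymbol\mu}=\sum_k\mu_kK_k$, and let $\mathbb H_{K_{\boldsymbol\mu}}$ be its reproducing kernel Hilbert space. The kernel matrices on $S$ are written $\mathbf K_k$ and $\mathbf K_{\boldsymbol\mu}$. Logarithms are natural, and the usual measurability conventions apply.

Let $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_m)$ be independent uniform signs. The empirical Rademacher complexity of a family $F$ of functions on $\mathcal X\times\mathcal Y$ is $\widehat{\mathfrak R}_S(F)=\frac1m\mathrm E_{\boldsymbol\sigma}\sup_{f\in F}\sum_i\sigma_if(x_i,y_i)$, and likewise for functions on $\mathcal X$. We use the following standard bound (Koltchinskii & Panchenko, 2002; Bartlett & Mendelson, 2002; in this form, Mohri et al., 2018, Theorem 3.3). If the functions in $F$ take values in $[0,1]$ and $\delta\in(0,1)$, then with probability at least $1-\delta$, every $f\in F$ satisfies

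$$\mathrm E_D[f]\le\frac1m\sum_{i=1}^mf(x_i,y_i)+2\widehat{\mathfrak R}_S(F)+3\sqrt{\frac{\log\frac2\delta}{2m}}.\tag{1}$$

## 3. Multi-class kernel margin

We first recall the definitions of Cortes et al. (2013), assuming as they do that the expectations exist. For a kernel $K$ and $(X,Y)\sim D$, let

$$\gamma_K(x,y,y')=\mathrm E[K(x,X)\mid Y=y]-\mathrm E[K(x,X)\mid Y=y'].$$

The multi-class kernel margin of $K$, and its averaged version for the base kernel $K_k$, are

$$\overline\gamma_K=\mathop{\mathrm E}_{(x,y)\sim D}\Big[\min_{y'\ne y}\gamma_K(x,y,y')\Big],\qquad\widetilde\gamma_k=\mathop{\mathrm E}_{(x,y)\sim D}\Big[\frac1{c-1}\sum_{y'\ne y}\gamma_{K_k}(x,y,y')\Big].$$

Fix $\Lambda\ge0$ and $\gamma_0\in\mathbb R$ such that $\mathcal M_1=\{\boldsymbol\mu\in\Delta_1:\overline\gamma_{K_{\boldsymbol\mu}}\ge\gamma_0\}$ is not empty. The hypothesis set, which does not depend on $S$, is

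$$H^1=\bigcup_{\boldsymbol\mu\in\mathcal M_1}\big\{h:\ h_y\in\mathbb H_{K_{\boldsymbol\mu}}\text{ and }\|h_y\|_{K_{\boldsymbol\mu}}\le\Lambda\text{ for all }y\in\mathcal Y\big\}.$$

Since $\gamma_K$ is linear in $K$ and a minimum is at most an average,

$$\sum_k\mu_k\widetilde\gamma_k\ge\overline\gamma_{K_{\boldsymbol\mu}}\ge\gamma_0\qquad\text{for all }\boldsymbol\mu\in\mathcal M_1.\tag{2}$$

The bound is stated in terms of the sets

$$I_p=\{k:\widetilde\gamma_k\ge\gamma_0\},\qquad J_p=\{(k,k'):\widetilde\gamma_k\le\gamma_0\le\widetilde\gamma_{k'},\ \widetilde\gamma_k\ne\widetilde\gamma_{k'}\},$$

their cardinalities $p'$ and $p''$, and the quantity

$$T_{\gamma_0}=\max\Big(\max_{k\in I_p}\mathrm{Tr}[\mathbf K_k],\ \max_{(k,k')\in J_p}\mathrm{Tr}\big[\alpha_{k,k'}\mathbf K_k+(1-\alpha_{k,k'})\mathbf K_{k'}\big]\Big),\qquad\alpha_{k,k'}=\frac{\widetilde\gamma_{k'}-\gamma_0}{\widetilde\gamma_{k'}-\widetilde\gamma_k}.$$

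By (2), $I_p$ is not empty. The maximum over $J_p$ is omitted when $J_p$ is empty.

**Lemma 1.** *Every $\boldsymbol\mu\in\mathcal M_1$ satisfies $\mathrm{Tr}[\mathbf K_{\boldsymbol\mu}]\le T_{\gamma_0}$.*

*Proof.* Take the convex hull of the points $P_k=(\widetilde\gamma_k,\mathrm{Tr}[\mathbf K_k])$ in the plane, and let $Q$ be its part with first coordinate at least $\gamma_0$. This is a convex polygon, possibly degenerate. By (2), it contains the point $\sum_k\mu_kP_k$, whose height is $\mathrm{Tr}[\mathbf K_{\boldsymbol\mu}]$.

A vertex of $Q$ is either a point $P_k$ with $k\in I_p$, or a point where an edge of the hull crosses the vertical line at $\gamma_0$. Such a crossing point is $\alpha_{k,k'}P_k+(1-\alpha_{k,k'})P_{k'}$ for some $(k,k')\in J_p$. Thus every vertex of $Q$ has height at most $T_{\gamma_0}$, and hence so does every point of $Q$. □

## 4. Generalization bounds

We first reduce the multi-class problem to a family of scalar functions, and then bound the complexity of that family for $H^1$.

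### 4.1. General multi-class margin bounds

For a hypothesis set $H$, let $H_{\mathcal X}=\{h_y:h\in H,\ y\in\mathcal Y\}$. Bounds of the following form are due to Kuznetsov et al. (2014) and Maximov & Reshetova (2015). We prove it by the sign-by-sign replacement argument of Meir & Zhang (2003), in the vector form of Maurer (2016). Because the margin is Lipschitz for the maximum norm, the one-line estimate (3) can stand in for the Khintchine inequality used there.

**Theorem 1.** *Let $H$ be a nonempty hypothesis set with $\sup_{h\in H}|h_y(x)|<\infty$ for all $x$ and $y$. Let $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in H$ satisfies*

$$R(h)\le\widehat R_\rho(h)+\frac{4c}\rho\widehat{\mathfrak R}_S(H_{\mathcal X})+3\sqrt{\frac{\log\frac2\delta}{2m}}.$$

*Proof.* Let $\ell_h=\min(1,\max(0,1-\rho_h/\rho))$ and $L_i(h)=\ell_h(x_i,y_i)$. Take new independent uniform signs $\sigma_{iy}$, and set $Z_i(h)=\frac2\rho\sum_y\sigma_{iy}h_y(x_i)$. Moving every score by at most $\epsilon$ moves the margin by at most $2\epsilon$. So, for $h,g\in H$,

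$$L_i(h)-L_i(g)\le\frac2\rho\max_y|h_y(x_i)-g_y(x_i)|=\max_y\big|\mathrm E[\sigma_{iy}(Z_i(h)-Z_i(g))]\big|\le\mathrm E|Z_i(h)-Z_i(g)|.\tag{3}$$

Hence, for any bounded function $A:H\to\mathbb R$,

$$\begin{aligned}2\,\mathrm E\sup_h\big[A(h)+\sigma_iL_i(h)\big]&=\sup_{h,g}\big[A(h)+A(g)+L_i(h)-L_i(g)\big]\\&\le\mathrm E\sup_{h,g}\big[A(h)+A(g)+|Z_i(h)-Z_i(g)|\big]\\&=2\,\mathrm E\sup_h\big[A(h)+Z_i(h)\big].\end{aligned}$$

In the last step, the absolute value can be dropped by exchanging $h$ and $g$, and $-Z_i$ has the same law as $Z_i$. Apply this for $i=1,\dots,m$ in turn, conditioning on the other signs and taking for $A$ the sum of the other $m-1$ terms. This gives

$$\mathrm E\sup_h\sum_i\sigma_iL_i(h)\le\mathrm E\sup_h\sum_iZ_i(h)\le\frac2\rho\sum_y\mathrm E\sup_h\sum_i\sigma_{iy}h_y(x_i)\le\frac{2cm}\rho\widehat{\mathfrak R}_S(H_{\mathcal X}).$$

Since $1_{\rho_h\le0}\le\ell_h\le1_{\rho_h\le\rho}$, the theorem follows from (1) with $F=\{\ell_h:h\in H\}$. □

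### 4.2. Multi-class margin bounds for multiple kernel learning

For matrices of rank one, the next lemma is the finite class lemma of Massart (2000), and its proof ends in the same way. It begins with a termwise comparison that appears in (Cortes et al., 2009). Those authors go on to estimate each moment through multinomial coefficients. We instead sum all the moments into a hyperbolic cosine, which factors exactly. The use of $\cosh$ for norms of vector sums is classical (Pinelis, 1994), and we do not claim inequality (4) as new.

**Lemma 2.** *If $\mathbf G_1,\dots,\mathbf G_p$ are PSD $m\times m$ matrices of trace at most one, then*

$$\mathrm E\max_k\sqrt{\boldsymbol\sigma^\top\mathbf G_k\boldsymbol\sigma}\le\sqrt{2\log(2p)}.$$

*Proof.* Let $U_k=\sqrt{\boldsymbol\sigma^\top\mathbf G_k\boldsymbol\sigma}$ and $t=\sqrt{2\log(2p)}$. Fix $k$, write $\mathbf G_k=(G_{ij})$, and put $a_i=\sqrt{G_{ii}}$. Then $|G_{ij}|\le a_ia_j$ and $\sum_ia_i^2\le1$. Every product of signs has expectation $0$ or $1$, so for each integer $r\ge0$,

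$$\mathrm E[U_k^{2r}]=\sum_{i_1,\dots,i_{2r}}G_{i_1i_2}\cdots G_{i_{2r-1}i_{2r}}\,\mathrm E[\sigma_{i_1}\cdots\sigma_{i_{2r}}]\le\sum_{i_1,\dots,i_{2r}}a_{i_1}\cdots a_{i_{2r}}\,\mathrm E[\sigma_{i_1}\cdots\sigma_{i_{2r}}]=\mathrm E[(\mathbf a\cdot\boldsymbol\sigma)^{2r}].$$

Multiply by $t^{2r}/(2r)!$, sum over $r$, and use $\cosh u\le e^{u^2/2}$:

$$\mathrm E\cosh(tU_k)\le\mathrm E\cosh(t\,\mathbf a\cdot\boldsymbol\sigma)=\prod_i\cosh(ta_i)\le e^{t^2/2}.\tag{4}$$

By Jensen's inequality and $e^u\le2\cosh u$,

$$\exp\big(t\,\mathrm E\max_kU_k\big)\le\sum_k\mathrm E\,e^{tU_k}\le2p\,e^{t^2/2}=e^{t^2}.$$

Thus $\mathrm E\max_kU_k\le t$. □

**Theorem 2.** *Let $p\ge1$, $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in H^1$ satisfies*

$$R(h)\le\widehat R_\rho(h)+\frac{4c\Lambda}{m\rho}\sqrt{2\log(2p)\,T_{\gamma_0}}+3\sqrt{\frac{\log\frac2\delta}{2m}}.$$

*Proof.* Write $\mathbf K_k=\mathrm{Tr}[\mathbf K_k]\,\mathbf G_k$, with $\mathbf G_k=0$ if $\mathbf K_k=0$. Each $\mathbf G_k$ is PSD with trace at most one. By Lemma 1, every $\boldsymbol\mu\in\mathcal M_1$ satisfies

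$$\boldsymbol\sigma^\top\mathbf K_{\boldsymbol\mu}\boldsymbol\sigma=\sum_k\mu_k\mathrm{Tr}[\mathbf K_k]\;\boldsymbol\sigma^\top\mathbf G_k\boldsymbol\sigma\le T_{\gamma_0}\max_k\boldsymbol\sigma^\top\mathbf G_k\boldsymbol\sigma.\tag{5}$$

Each $f\in H^1_{\mathcal X}$ has $\|f\|_{K_{\boldsymbol\mu}}\le\Lambda$ for some $\boldsymbol\mu\in\mathcal M_1$. The reproducing property and the Cauchy–Schwarz inequality give $|f(x)|\le\Lambda\max_k\sqrt{K_k(x,x)}$, so Theorem 1 applies to $H^1$. They also give

$$\sum_i\sigma_if(x_i)=\Big\langle f,\sum_i\sigma_iK_{\boldsymbol\mu}(x_i,\cdot)\Big\rangle_{K_{\boldsymbol\mu}}\le\Lambda\sqrt{\boldsymbol\sigma^\top\mathbf K_{\boldsymbol\mu}\boldsymbol\sigma}.$$

By (5) and Lemma 2, $\widehat{\mathfrak R}_S(H^1_{\mathcal X})\le\frac\Lambda m\sqrt{2\log(2p)\,T_{\gamma_0}}$. Substituting this in Theorem 1 gives the result. □

The published bound follows by comparing constants.

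**Corollary 1** (Cortes et al., 2013, Theorem 2)**.** *Let $p\ge2$, $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in H^1$ satisfies*

$$R(h)\le\widehat R_\rho(h)+\frac{2c^2\Lambda}{m\rho}\sqrt{\tfrac{23}{22}e\lceil\log(p'+p'')\rceil\,T_{\gamma_0}}+3\sqrt{\frac{\log\frac2\delta}{2m}}.\tag{6}$$

*Proof.* Fix $k'\in I_p$. Every $k\notin I_p$ gives a pair $(k,k')\in J_p$, so $p'+p''\ge p$. Also $4c\le2c^2$ and $2.8<\frac{23}{22}e$. It therefore suffices to check that $2\log(2p)\le2.8n$, where $n=\lceil\log p\rceil$. Since $\log2<0.7$, this holds for $p=2$. For $p\ge3$ we have $n\ge2$, so $2\log(2p)\le2n+1.4\le2.8n$. □

The condition $p\ge2$ is not written in (Cortes et al., 2013), but it cannot be omitted. For $p=1$ we have $p'+p''=1$, and the middle term of (6) vanishes. To see that (6) then fails, let $x$ be uniform on $\{1,\dots,2m\}$, with two classes given by parity. Take $K_1(x,x')=1_{x=x'}$, whose kernel margin is $1/m$, and set $\gamma_0=0$, $\rho=1$ and $\Lambda=2\sqrt m$. For any sample, let $h_y$ equal $2$ on the sample points of class $y$ and $0$ elsewhere. Then $h\in H^1$, $\widehat R_\rho(h)=0$ and $R(h)\ge\frac12$, which contradicts (6) when $m>18\log\frac2\delta$. Theorem 2 gives a valid bound in this case too.

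Inequality (5) is what removes the linear programs of the original proof. It replaces one constrained optimization for each $\boldsymbol\sigma$ by a single bound on the trace, and it is the reason the logarithm involves $p$ rather than $p'+p''$.

The polygon of Lemma 1 also explains the effect of $\gamma_0$. Every trace in the definition of $T_{\gamma_0}$ is the height of a point of $Q$, so $T_{\gamma_0}$ is exactly the greatest height in $Q$. Increasing $\gamma_0$ can only shrink $Q$. Hence $T_{\gamma_0}$ is non-increasing in $\gamma_0$, which is Lemma 4 of (Cortes et al., 2013).

## 5. Conclusion

We derived the margin bound for multi-class multiple kernel learning from the standard Rademacher bound by three elementary steps: cutting a polygon with a line, replacing one sign at a time, and summing the series of $\cosh$. The same argument improves the factor $2c^2$ to the known $4c$, replaces $\frac{23}{22}e\lceil\log(p'+p'')\rceil$ by $2\log(2p)$, and covers the case of a single kernel.
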